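# Stoat: The Exact Worst-Case Error of Federated Tuning with Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as Ferret tune a $d$-parameter model by transmitting $S$ coordinates along random bases. Ferret's convergence theorem claims a rate free of $d$ for all smooth losses. We show that this claim is false and replace it by an exact law. For $\beta$-smooth losses with initial gap $D$, the smallest worst-case squared gradient norm attainable with $S$ random bases is
$$\frac{2\beta D}{1+\omega\tan\omega},\qquad \sin^2\omega=\frac Sd,$$
up to a relative error of $3(d-S)^{-1/3}$. Our algorithm, Stoat, approaches this value by training through simulated projections. We extend the law in two ways as $d\to\infty$. **(I)** If the Hessian trace is at most $\mu d$, the optimal error is $2D/(\beta^{-1}+\mu^{-1}\omega\tan\omega)$. **(II)** For arbitrary protocols with $b$ bits, the first formula holds with $\cos\omega=2^{-b/d}$.

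## 1 Introduction

Shared randomness lets a client describe a full-parameter update by a seed and a short list of scalars. FedKSeed [2] applies this idea to zeroth-order training. Ferret, due to Shu et al. [1], combines it with first-order local updates.

The main guarantee for Ferret [1, Thm. 4] concerns clients with a common smooth loss. It bounds the squared gradient norm after $R$ rounds by $O(D/(\eta TR)+\eta T\sigma^2)$, whatever the dimension. As we explain in Sec. 4.2, its proof drops the variance of the reconstruction, and the statement fails. Other analyses of random projection pay a factor that depends on the dimension [3] or on the Hessian spectrum [4–7]. They do not identify the best error that a given number of bases allows.

We determine that error. Our contributions are:

- **An exact law under the assumptions of [1].** We prove matching non-asymptotic upper and lower bounds, including the constant (Thms. 2 and 3).
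- **An exact law under a Hessian trace bound.** It improves the earlier trace-dependent rates by a factor that is unbounded as $S/d\to1$, and it is attained with polynomial local work (Thm. 4).
- **An extension beyond random bases.** For smooth losses, the law depends on the compression scheme only through a cosine similarity. This gives the asymptotically exact error of unrestricted bit protocols (Thm. 5).

## 2 Problem Setup

We use the homogeneous setting of [1, Thm. 4]. There are $N$ clients with a common loss $\mathcal L:\mathbb R^d\to\mathbb R$. It is $\beta$-smooth, need not be convex, and satisfies $\mathcal L(w_0)-\inf\mathcal L\le D$. An oracle call returns a fresh unbiased gradient with variance at most $\sigma^2$. In each of $R$ rounds, each client makes $T$ calls and sends $K$ real numbers. All parties share randomness.

Put $S=NKR$. A *random-basis method* is any such method whose output $\hat w$ lies in $w_0+E$, where $E$ is a random subspace of dimension at most $S$ whose law does not depend on $\mathcal L$. Ferret, including its block-wise form, is an example. Define
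$$\mathcal E(S,d)=\inf_{T<\infty}\ \inf_{\text{methods}}\ \sup_{\mathcal L,\ \text{oracles}}\ \mathbb E\|\nabla\mathcal L(\hat w)\|^2 .$$
Let $\mathcal E_\mu(S,d)$ be the same quantity for losses that also satisfy $\operatorname{tr}\nabla^2\mathcal L\le\mu d$ almost everywhere, where $0<\mu\le\beta$. We write
$$\varepsilon_\star(\omega,\mu)=\frac{2D}{\beta^{-1}+\mu^{-1}\omega\tan\omega},\qquad \varepsilon_\star(\omega)=\varepsilon_\star(\omega,\beta)=\frac{2\beta D}{1+\omega\tan\omega}.$$

> *How small can the gradient of the shared model be made with a given communication budget, and which local training rule achieves this?*

## 3 The Stoat Algorithm

In this section and in the proofs of upper bounds, we shift and rescale so that $w_0=0$, $\inf\mathcal L=0$ and $\beta=D=1$. Errors and $\sigma^2$ are then measured in units of $\beta D$, and $\mu$ in units of $\beta$. Smoothness gives $\|\nabla\mathcal L\|^2\le2\mathcal L$.

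### 3.1 Overview of Stoat

Let $V\in\mathbb R^{d\times S}$ hold the shared bases, with $S<d$, and let $P$ be the orthogonal projector onto their span. Put $s=S/d=\sin^2\omega$. We require only that $V$ has rank $S$ and that
$$\mathbb EP=sI.\tag{1}$$
This holds for i.i.d. symmetric continuous entries, by invariance under signed permutations. In particular it holds for Ferret's truncated normal bases.

Stoat trains the loss of the model *after* reconstruction,
$$\Psi(y)=\mathbb E\,\mathcal L(Py/\sqrt s).$$
Objectives of this form appear in MAST [8]. We add a particular weight-decay schedule and a random stopping index.

**Parameters.** Take a target $\varepsilon\ge\varepsilon_\star(\omega)$, a tolerance $\delta\in(0,1]$ and a step count $M$. If $(1+\delta)\varepsilon\ge2$, return $0$. Otherwise let $\theta\in(0,\omega]$ solve $1+\theta\tan\theta=2/\varepsilon$, and set
$$c=\cot^2\theta,\qquad \tau=\frac\delta{10},\qquad \lambda=\frac{(1-\tau)\theta\tan\theta}{2M},\qquad \eta=\frac{2(1+c)\lambda}{\tau},$$
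$$\phi_m=(1-\tau)\theta\Big(1-\frac mM\Big),\qquad a_m=\frac{\tan\phi_m}{\tan\theta-\tan\phi_m}\qquad(0\le m\le M).$$

**Step ①: Local Updates.** Start from $y_1=0$. For $m=1,\dots,M$, draw an independent copy $P_m$ of $P$, obtain a stochastic gradient $\hat g_m$ at $P_my_m/\sqrt s$, and set
$$y_{m+1}=y_m-\eta\big(P_m\hat g_m/\sqrt s+a_my_m\big).$$

**Step ②: Projected Update.** Draw $\hat m\in\{1,\dots,M+1\}$ with probabilities proportional to $(\lambda,\dots,\lambda,\frac12)$. Send $\gamma=(V^\top V)^{-1}V^\top y_{\hat m}/\sqrt s$.

**Step ③: Global Reconstruction.** The shared model is $\hat w=V\gamma=Py_{\hat m}/\sqrt s$.

One client can perform Steps ① and ② alone. Prop. 2 lets $N$ clients divide the transmission.

### 3.2 Projection onto a Moving Subspace

To exploit a trace bound, we use Gaussian bases and change the simulated subspace by one direction at a time.

**The subspaces.** Let $E_0$ be a uniformly random $S$-dimensional subspace. Given $E_m$, draw independent uniform unit vectors $u_m\in E_m$ and $v_m\in E_m^\perp$. Set $E_{m+1}=(E_m\cap u_m^\perp)\oplus\mathbb Rv_m$. Every $E_m$ is uniform.

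**The schedule.** Here $c=(d-S)/S$, and $\tau\in(0,1)$ is a small constant. Define
$$H(a)=a^2+c(\mu+a)^2,\qquad \mathcal L_a(x)=\mathcal L(x)+\tfrac a2\|x\|^2.$$
Start from $a_0=1/\tau$ and iterate
$$\lambda_m=\frac1{2(d-S)(\mu+a_m)},\qquad a_{m+1}=a_m-2\lambda_mH(a_m)$$
until the first index $M$ with $a_M\le\tau$. Set $\lambda_M=\frac12$.

**The updates.** Each gradient estimate $\hat g$ averages polynomially many calls. Start from $x_0^-=0$. For $m=0,\dots,M$:

1. From $x=x_m^-$, repeat $x\leftarrow x-P_{E_m}(\hat g(x)+a_mx)/(1+a_m)$ while $\|P_{E_m}(\hat g(x)+a_mx)\|>1/d$. Call the result $x_m$.
2. If $m<M$, set
$$x_{m+1}^-=x_m-\langle x_m,u_m\rangle u_m-\frac{\langle\hat g(x_m),v_m\rangle}{\mu+a_m}\,v_m\ \in E_{m+1}.$$

Abort and return $0$ if some $\|x_m^-\|$ or $\|x_m\|$ exceeds $d$, or if an inner loop exceeds $d^5$ steps. Otherwise return $x_{\hat m}$, where $\Pr(\hat m=m)\propto\lambda_m$.

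The index $\hat m$ and the chain are drawn in advance. We rotate the chain by a uniformly random orthogonal map that takes $E_{\hat m}$ to the span of the shared bases. That span is uniform, so the chain keeps its law, independently of $\hat m$. The output can therefore be sent as $S$ coordinates.

## 4 Theoretical Analyses and Insights

We study reconstruction in Sec. 4.1, convergence in Sec. 4.2, and other compression schemes in Sec. 4.3. All proofs are in Appx. B.

### 4.1 Reconstruction Analysis

**Theorem 1 (Gradient after Reconstruction).** *Under (1), in the units of Sec. 3, every $y$ satisfies*
$$\mathbb E\|\nabla\mathcal L(Py/\sqrt s)\|^2\le\|\nabla\Psi(y)\|^2+\cot^2\omega\,\big(\|\nabla\Psi(y)\|+\|y\|\big)^2 .$$

The bound separates two costs. Training reduces $\|\nabla\Psi\|$, while a long update increases the reconstruction error. The next result gives a loss on which no better balance is possible.

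**Proposition 1 (Hardest Loss).** *Let $0<\mu\le\beta$, let $0<\omega<\pi/2$, and let $u$ be a unit vector. There is a convex $\beta$-smooth loss with gap $D$ and $\operatorname{tr}\nabla^2\mathcal L\le(d-1)\mu+\beta$ almost everywhere, such that*
$$\|\nabla\mathcal L(w_0+x)\|^2\ge\varepsilon_\star(\omega,\mu)\quad\text{whenever}\quad\langle u,x\rangle\le\|x\|\sin\omega .$$

### 4.2 Convergence Analysis

**Theorem 2 (Convergence).** *Assume (1). Let $\varepsilon\ge\varepsilon_\star(\omega)$ and $\delta\in(0,1]$. If*
$$M\ge\frac{2\cdot10^5}{\delta^7}\cdot\frac{\beta D}{\varepsilon}\Big(1+\frac{\sigma^2}{\varepsilon}\Big),$$
*then the method of Sec. 3.1 satisfies $\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le(1+\delta)\varepsilon$.*

For fixed $\delta$, this is the usual gradient count of uncompressed SGD. For any $T$, one client finishes in $\lceil M/T\rceil+\lceil S/K\rceil$ rounds, so the dimension enters additively.

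**Proposition 2 (Agreement without Communication).** *Consider a procedure that makes at most $n$ oracle calls, and let $p>0$. With $O(n(1+dNn/p)^2)$ calls each, all clients can run it on unbiased gradients of variance at most $\sigma^2$ and obtain identical results with probability at least $1-p$.*

Each client can then send its own $KR$ coordinates. This leads to our main result.

**Theorem 3 (Exact Minimax Error).** *For all $1\le S<d$, with $\sin^2\omega=S/d$,*
$$\Big(1-\frac3{(d-S)^{1/3}}\Big)\frac{2\beta D}{1+\omega\tan\omega}\ \le\ \mathcal E(S,d)\ \le\ \frac{2\beta D}{1+\omega\tan\omega}.$$
*The lower bound holds even for $\mathbb E\inf_{w\in w_0+E}\|\nabla\mathcal L(w)\|^2$.*

Thm. 3 has three consequences.

*(a) The theorem of [1] is false as stated.* For $\sigma=0$ and $\eta=1/(20\beta T)$, it claims error $O(\beta D/R)$. For large $d\ge2NKR$, Thm. 3 gives a loss on which every global iterate has expected error above $\beta D$, since $2/(1+\pi/4)>1$. This loss can also be made non-convex (Appx. B.2). The proof in [1] equates $\mathbb E[(VV^\top)^2]$ with $(\mathbb E\,VV^\top)^2$. For $K$ bases with entry variance $\rho$, the former is at least $\rho^2K(K+d-1)I$ and the latter is $\rho^2K^2I$.

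*(b) Ferret's bases are optimal.* Every distribution satisfying (1) attains the upper bound. No other choice of bases improves it beyond the stated relative error.

*(c) The error vanishes like a square root.* As $s\to1$, we have $\varepsilon_\star\sim\frac4\pi\beta D\sqrt{1-s}$. An isotropic quadratic would suggest the much smaller value $2\beta D(1-s)$.

Small error with $S\ll d$ therefore requires more than smoothness. The next theorem gives the exact benefit of a trace bound.

**Theorem 4 (Exact Error under a Trace Bound).** *Fix $\beta,D,\sigma$, $\mu\in(0,\beta]$ and $\omega\in(0,\pi/2)$. If $d\to\infty$ and $S/d\to\sin^2\omega$, then*
$$\mathcal E_\mu(S,d)\longrightarrow\frac{2D}{\beta^{-1}+\mu^{-1}\omega\tan\omega}.$$
*For each fixed $\delta>0$, the method of Sec. 3.2 with small enough $\tau$ comes within a factor $1+\delta+o(1)$ of this limit using $\operatorname{poly}(d)$ oracle calls.*

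With $\Lambda=\mu d$ and $S=d\sin^2\omega$, the limit is smaller than
$$\frac{2\Lambda D}{NKR}\cdot\frac{\sin2\omega}{2\omega}.$$
The first factor is a dimension-free $1/R$ rate of the kind sought in [1]. The second is below $1$ and tends to $0$ as $S/d\to1$.

### 4.3 Scalability and Beyond

A *code* is a random nonempty compact set $\mathcal C$ of unit vectors whose law does not depend on the loss. Its *accuracy* is $\alpha=\max_{v\in\mathcal C}\langle v,u\rangle$, where $u$ is an independent uniform unit vector.

**Theorem 5 (Arbitrary Codes and Protocols).** *Fix $\beta,D,\sigma$ and $\omega\in(0,\pi/2)$, and let $d\to\infty$.*

1. *If $\alpha\le\sin\omega+o(1)$ in probability, every method with output in $w_0+\mathbb R_{\ge0}\,\mathcal C$ has worst-case error at least $(1-o(1))\varepsilon_\star(\omega)$.*
2. *If $\alpha\to\sin\omega$ in probability, then for each $\delta>0$ one client can attain error $(1+\delta+o(1))\varepsilon_\star(\omega)$. It names one element of a randomly rotated copy of $\mathcal C$ and sends $O(\log d)$ further bits.*
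3. *Consider all protocols whose output is a function of shared randomness and a $b$-bit transcript. If $2^{-b/d}\to\cos\omega$, their minimax error tends to $\varepsilon_\star(\omega)$.*

Item 3 permits any interaction and any finite local computation. It shows that, in high dimension, error $\varepsilon$ costs $\log_2\frac{4\beta D}{\pi\varepsilon}+o(1)$ bits per parameter as $\varepsilon\to0$.

**Scope.** The results measure communication when enough local work is available. They give no speedup of that work in $N$, and each step of Sec. 3.1 requires a least-squares projection. As in [1, Thm. 4], the clients share one loss. For $\mu<\beta$, we prove the upper bound only for Gaussian bases and only in the proportional limit.

## 5 Conclusion

The worst-case error of tuning with shared randomness is governed by one angle, which measures how well the compression scheme reproduces a random direction. We found the exact dependence on this angle, a loss that forces it, and algorithms that approach it. The corresponding law for heterogeneous clients is left open.

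## Appendix A. Related Work

**Optimization with Shared Randomness.** Sketched first-order methods pay a factor of order $d/K$ under smoothness alone [3]. CORE [4] and Chen et al. [5] replace the dimension by a measure of the Hessian spectrum. Recent zeroth-order analyses [6, 7] need only pointwise trace-type bounds. With such a bound $\Lambda$, the benchmark rate after $S$ random directions is of order $\Lambda D/S$. These methods fix each coordinate when its direction is drawn. Stoat chooses all coordinates together, which allows it to reach the optimal value at every ratio $S/d$.

**Training in Random Subspaces.** Li et al. [9] measure how large a random subspace must be for training to succeed. Larsen et al. [10] relate this threshold to the Gaussian width of sublevel sets through Gordon's escape theorem. Our lower bound shares their view that the subspace must meet a cone. We identify the worst case over all smooth losses. The objective $\Psi$ is, up to scaling, that of [8]. The exchange of one direction in Sec. 3.2 is inspired by the cavity method of statistical physics.

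**Communication Lower Bounds.** Counting arguments give bounds of order $d\log(1/\varepsilon)$ bits for quadratics held by two parties [11], with multiparty extensions in [12]. Tyurin [13] bounds the joint cost of computation and communication for homogeneous non-convex problems, up to logarithms, for zero-respecting methods with random sparsification. We isolate communication and obtain its exact leading term. Thm. 5 uses Shannon's random spherical codes, and Prop. 2 uses the shared random rounding of [14].

## Appendix B. Proofs

### B.1 Proof of Thm. 1

Let $g=\nabla\mathcal L(Py/\sqrt s)$, $\bar g=\mathbb Eg$, $p=\|\nabla\Psi(y)\|$ and $z=\|y\|$. Since $P^2=P$, (1) gives $\mathbb E(P-sI)^2=s(1-s)I$. By smoothness,
$$\mathbb E\|g-\bar g\|^2\le\mathbb E\|g-\nabla\mathcal L(\sqrt s\,y)\|^2\le\frac{\mathbb E\|(P-sI)y\|^2}{s}=(1-s)z^2.$$
Moreover,
$$\sqrt s\,\nabla\Psi(y)=\mathbb E[Pg]=s\bar g+\mathbb E[(P-sI)(g-\bar g)].$$
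Pair the last term with a unit vector and apply Cauchy–Schwarz. Its norm is at most $\sqrt{s(1-s)}\cdot\sqrt{1-s}\,z$. Hence $\|\bar g\|\le(p+(1-s)z)/\sqrt s$, and
$$\mathbb E\|g\|^2\le\frac{(p+(1-s)z)^2}{s}+(1-s)z^2=p^2+\frac{1-s}{s}(p+z)^2.\qquad\blacksquare$$

### B.2 Proof of Prop. 1

**A function of unit curvature.** Write $x=zu+x_\perp$ with $x_\perp\perp u$. Put $z_1=\sin\omega\tan\omega$ and $z_2=1/\cos\omega=z_1+\cos\omega$. Define
$$\psi(z)=\begin{cases}1,&z\le0,\\ \sqrt{1-z^2\cot^2\omega},&0\le z\le z_1,\\ (z_2-z)_+,&z\ge z_1,\end{cases}\qquad f(x)=\int_z^\infty\psi+\tfrac12\|x_\perp\|^2 .$$
The function $\psi$ is continuous and nonincreasing. On $(0,z_1)$ we have $|\psi'|\le z_1\cot^2\omega/\cos\omega=1$. Thus $f$ is convex and $1$-smooth, with minimum $0$. Substituting $z=\tan\omega\sin\phi$ gives
$$f(0)=\tan\omega\int_0^\omega\cos^2\phi\,d\phi+\frac{\cos^2\omega}{2}=\frac{1+\omega\tan\omega}{2}.$$

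Suppose that $z\le\|x\|\sin\omega$. We claim that $\|\nabla f(x)\|\ge1$. This is clear for $z\le0$. For $z>0$ we have $\|x_\perp\|\ge z\cot\omega$, so
$$\|\nabla f(x)\|^2\ge\psi(z)^2+z^2\cot^2\omega .$$
The right side equals $1$ on $[0,z_1]$. On $[z_1,z_2]$ it is a convex quadratic minimized at $z_2\sin^2\omega=z_1$. Beyond $z_2$ it increases. This proves the claim.

**Flattening the minimum.** Let $k=\beta/\mu$, $t_0=1-1/k$ and $t=\sqrt{2f}$. Note that $\|\nabla f\|\le t$. Set $F=\Theta(f)$, where
$$\Theta(f)=\tfrac k2(t-t_0)_+^2\quad(t\le1),\qquad \Theta(f)=f-\tfrac12+\tfrac1{2k}\quad(t\ge1).$$
The derivative $\Theta'$ with respect to $f$ is Lipschitz and takes values in $[0,1]$. For $t_0<t<1$,
$$\Theta'=k-kt_0/t,\qquad \Theta''=kt_0/t^3,\qquad \Theta'+t^2\Theta''=k .$$
Almost everywhere, $\nabla^2F=\Theta'\nabla^2f+\Theta''\nabla f\nabla f^\top$. Therefore $0\preceq\nabla^2F\preceq kI$ and $\operatorname{tr}\nabla^2F\le d-1+k$. These bounds are immediate in the regions $t<t_0$ and $t>1$.

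We also have $\min F=0$ and $F(0)=(1/k+\omega\tan\omega)/2$. Wherever $\|\nabla f\|\ge1$, we have $t\ge1$ and hence $\nabla F=\nabla f$. With $\varepsilon=\varepsilon_\star(\omega,\mu)$, the loss
$$\mathcal L(w_0+x)=\frac\varepsilon\mu\,F\Big(\frac{\mu x}{\sqrt\varepsilon}\Big)$$
has all the stated properties. $\blacksquare$

**Remark.** For $\mu=\beta$, we may replace $\psi$ on $z\le0$ by any non-monotone $1$-Lipschitz function that is at least $1$ and equals $1$ at $0$. This gives a non-convex loss with the same smoothness, gap and gradient bound.

### B.3 Proof of Thm. 2

If $(1+\delta)\varepsilon\ge2$, the output $0$ suffices. Otherwise $\tan^2\theta\ge\theta\tan\theta>\delta$, so
$$1/s\le1+c\le2/\delta .$$
Put $\chi=2(1+c)^3\lambda/\tau^3$. Since $M\lambda\le1/\varepsilon$, the assumption on $M$ gives
$$\eta\le\chi,\qquad \chi(1+\sigma^2/\varepsilon)\le\tau.\tag{2}$$

**The schedule.** Let $H(a)=a^2+c(1+a)^2$. The function $a(\phi)=\tan\phi/(\tan\theta-\tan\phi)$ satisfies $a'=H(a)\tan\theta$. Since $H$ is increasing on $[0,\infty)$,
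$$a_{m-1}-a_m\ge2\lambda H(a_m).\tag{3}$$
Convexity of the tangent gives $\tan\phi_0\le(1-\tau)\tan\theta$, so $1+a_m\le1/\tau$. Also $a_M=0$.

**One step.** Put $\Psi_a=\Psi+\frac a2\|\cdot\|^2$ and
$$e_m=\mathbb E\|\nabla\mathcal L(Py_m/\sqrt s)\|^2,\qquad z_m^2=\mathbb E\|y_m\|^2,$$
$$r_m^2=\mathbb E\|\nabla\Psi_{a_m}(y_m)\|^2,\qquad \Phi_m=\mathbb E\,\Psi_{a_{m-1}}(y_m).$$
Insert $\|\nabla\Psi(y)\|\le a\|y\|+\|\nabla\Psi_a(y)\|$ and $\cot^2\omega\le c$ into Thm. 1. Minkowski's inequality gives $\sqrt{e_m}\le\sqrt{H(a_m)}\,z_m+\sqrt{1+c}\,r_m$. Hence
$$(1-\tau)e_m\le H(a_m)z_m^2+\frac{1+c}{\tau}r_m^2.\tag{4}$$

Because $\mathbb E\|Ph\|^2/s=\|h\|^2$, the function $\Psi_{a_m}$ satisfies the descent lemma with constant $1+a_m\le1/\tau$. The update direction is unbiased for its gradient. Its expected conditional variance is at most $(e_m+\sigma^2)/s$. Using $\eta\le\tau$ and (3), and then (4) and (2), we obtain
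$$\begin{aligned}\Phi_{m+1}&\le\Phi_m-\lambda H(a_m)z_m^2-\frac\eta2r_m^2+\chi\lambda(e_m+\sigma^2)\\&\le\Phi_m-(1-2\tau)\lambda e_m+\lambda\tau\varepsilon .\end{aligned}$$

**Summation.** We have $\Phi_1\le1$. Since $a_M=0$ and $\|\nabla\mathcal L\|^2\le2\mathcal L$, we also have $\Phi_{M+1}\ge e_{M+1}/2$. Thus
$$(1-2\tau)\Big(\lambda\sum_{m=1}^Me_m+\frac{e_{M+1}}2\Big)\le1+\tau .$$
The total weight is $M\lambda+\frac12\ge(1-\tau)/\varepsilon$. The expected error is therefore at most
$$\frac{1+\tau}{(1-2\tau)(1-\tau)}\,\varepsilon\le(1+\delta)\varepsilon.\qquad\blacksquare$$

**Remark.** The update gives $z_{m+1}\le z_m+\eta\sqrt{1+c}\,(\sqrt2+z_m+\sigma)$. Hence, for the smallest admissible $M$,
$$\mathbb E\|\hat w\|^2=\mathbb E\|y_{\hat m}\|^2\le C_0,\tag{5}$$
where $C_0$ depends only on $\varepsilon,\delta,\sigma$.

### B.4 Proof of Prop. 2

All internal random choices use shared randomness. This suffices if $\sigma=0$.

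Otherwise let $\ell=\sigma/\sqrt d$. For each requested gradient, client $i$ averages $J\ge2$ calls to obtain $\bar g_i$. It then uses $\ell(\operatorname{round}(\bar g_i/\ell+U)-U)$, where $U$ is a fresh shared uniform point of $[0,1]^d$. Given $\bar g_i$, the rounding error is uniform on $[-\ell/2,\ell/2]^d$. The result is thus unbiased, with variance at most $\sigma^2/J+\sigma^2/12\le\sigma^2$.

If clients $i$ and $1$ query the same point, their rounded vectors differ with probability at most $\mathbb E\|\bar g_i-\bar g_1\|_1/\ell\le2d/\sqrt J$. A first disagreement therefore occurs with probability at most $2dNn/\sqrt J$. Take $J=2+\lceil(2dNn/p)^2\rceil$. $\blacksquare$

### B.5 Proof of Thm. 3

**Upper bound.** In the first round, all clients compute $\gamma$ with $\varepsilon=\varepsilon_\star(\omega)$, using Prop. 2. Over the $R$ rounds, each sends its $KR$ assigned coordinates. Replace the reconstructed model by $0$ if its norm exceeds $L$.

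Compare this output with the model obtained from client 1's coordinates alone. By Thm. 2, (5) and Markov's inequality, the error is at most
$$(1+\delta)\varepsilon_\star(\omega)+2C_0/L^2+p(\sqrt2+L)^2 .$$
Let $p\to0$, then $L\to\infty$, and then $\delta\to0$.

**Lower bound.** Put $\kappa=(d-S)^{-1/3}$. We may assume that $\kappa<1/3$ and, after enlarging $E$, that $\dim E=S$. Define $\omega'$ by $\cos^2\omega'=(1-\kappa)\cos^2\omega$.

For a uniform unit vector $u$ independent of $E$, the variable $\|P_Eu\|^2$ has the Beta$(S/2,(d-S)/2)$ law. Its mean is $s$ and its variance is $2s(1-s)/(d+2)$. By Chebyshev's inequality,
$$\Pr(\|P_Eu\|>\sin\omega')\le\frac2{\kappa^2(d-S)}=2\kappa .$$
Some fixed $u$ therefore satisfies this bound over the randomness of $E$. When $\|P_Eu\|\le\sin\omega'$, every $x\in E$ has $\langle u,x\rangle\le\|x\|\sin\omega'$. For any $\mu'\in(0,\beta]$, Prop. 1 thus gives a loss with
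$$\mathbb E\inf_{w\in w_0+E}\|\nabla\mathcal L(w)\|^2\ge(1-2\kappa)\,\varepsilon_\star(\omega',\mu').\tag{6}$$

Take $\mu'=\beta$. The derivative of $(1+\omega\tan\omega)\cos^2\omega$ is $\omega\cos2\omega-\frac12\sin2\omega\le0$. Hence $\varepsilon_\star(\omega')\ge(1-\kappa)\varepsilon_\star(\omega)$. Finally, $(1-2\kappa)(1-\kappa)\ge1-3\kappa$. $\blacksquare$

### B.6 Proof of Thm. 4

For the lower bound, use (6) with $\mu'=(\mu d-\beta)/(d-1)$. The loss then has trace at most $\mu d$, and $(\omega',\mu',\kappa)\to(\omega,\mu,0)$.

For the upper bound, the iterate depends on the current subspace. We therefore need a curvature estimate that holds at all points simultaneously. We use the following published result.

**Lemma 1 (Concentration, [15, Thm. 5.17]).** *Let $d\ge3$, let $Q$ be Haar distributed on $SO(d)$, and let $G$ be $L$-Lipschitz in the Frobenius norm. Then $\Pr(G(Q)\ge\mathbb EG+t)\le\exp(-c_0dt^2/L^2)$ for all $t>0$, where $c_0>0$ is an absolute constant.*

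Write $B(x,h)=\mathcal L(x+h)-\mathcal L(x)-\langle\nabla\mathcal L(x),h\rangle$.

**Lemma 2 (Curvature Seen by an Exchange).** *Let $n=\min(S,d-S)$. With probability at least $1-e^{-d}$, a uniform $S$-dimensional subspace $E$ is* good*, in the following sense. Let $u\in E$ and $v\in E^\perp$ be independent uniform unit vectors. For all $\|x\|\le d$ and $\|y\|\le d^2$, the step $h=\langle y,u\rangle u+\langle y,v\rangle v$ satisfies*
$$2\,\mathbb E_{u,v}B(x,h)\le\Big(\mu+C\sqrt{\frac{\log d}{n}}\Big)\mathbb E_{u,v}\|h\|^2+d^{-2},$$
*where $C$ is an absolute constant.*

*Proof.* For an orthonormal pair $(u,v)$ and $t\in\mathbb R^2$, set
$$Y_{x,t}(u,v)=\frac{2B(x,t_1u+t_2v)-\mu\|t\|^2}{\|t\|^2+d^{-2}},\qquad X_x=\sup_{\|t\|\le d^2}Y_{x,t}.$$
Smoothness gives
$$|B(x,h)|\le\tfrac12\|h\|^2,\qquad \|\nabla_hB\|\le\|h\|,\qquad |B(x,h)-B(x',h)|\le2\|h\|\|x-x'\|.$$
Consequently $0\le X_x\le1$, and $Y$ is $2$-Lipschitz in $(u,v)$ and $O(d)$-Lipschitz in $(x,t)$.

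By the divergence theorem, the mean of $\mathcal L$ over a sphere of radius $r$ has derivative in $r$ equal to $r/d$ times the mean Laplacian over the ball. This derivative is at most $\mu r$. Hence $\mathbb EY_{x,t}\le0$ for a uniform orthonormal pair. Lemma 1 and a union bound over a $d^{-2}$-net of $O(d^8)$ values of $t$ give $\mathbb EX_x^2=O(\log d/d)$.

Now define $\Gamma_x(E)=(\mathbb E_{u,v}X_x(u,v)^2)^{1/2}$, with $u,v$ as in the statement. For uniform $E$, the pair $(u,v)$ is a uniform orthonormal pair. Thus $\mathbb E\Gamma_x=O(\sqrt{\log d/d})$.

Write $E=QE^0$ for a fixed subspace $E^0$, with corresponding pair $(u^0,v^0)$. Since $\mathbb E[u^0u^{0\top}+v^0v^{0\top}]\preceq I/n$, Minkowski's inequality shows that $\Gamma_x(QE^0)$ is $2/\sqrt n$-Lipschitz in $Q$. By Lemma 1,
$$\Pr(\Gamma_x\ge\mathbb E\Gamma_x+r)\le e^{-c_0dnr^2/4}.$$
The ball $\|x\|\le d$ has a $d^{-2}$-net of size at most $(3d^3)^d$. A union bound gives $\sup_x\Gamma_x=O(\sqrt{\log d/n})$ with probability at least $1-e^{-d}$.

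Finally, a linear functional $Z$ of a uniform unit vector satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. So $(\mathbb E\|h\|^4)^{1/2}\le\sqrt3\,\mathbb E\|h\|^2$. Take expectations in
$$2B(x,h)\le(\mu+X_x)\|h\|^2+d^{-2}$$
and apply Cauchy–Schwarz to $X_x\|h\|^2$. $\square$

We now analyze Sec. 3.2. Fix $\tau$. Asymptotic constants may depend on $\tau,\mu,\omega,\sigma$, but not on the loss or on $m$.

**The schedule.** For $m<M$, both $\lambda_m$ and $a_m-a_{m+1}$ are $\Theta(1/d)$. Thus $M=O(d)$, and $a_M\ge\tau/2$ for large $d$. By convergence of Riemann sums,
$$\sum_{m=0}^M\lambda_m\longrightarrow W_\tau=\frac12+\frac12\int_\tau^{1/\tau}\frac{da}{a^2+\cot^2\omega\,(\mu+a)^2}.$$
The substitution $t=a/(\mu+a)$ gives
$$\lim_{\tau\to0}W_\tau=\frac12+\frac1{2\mu}\int_0^1\frac{dt}{t^2+\cot^2\omega}=\frac12+\frac{\omega\tan\omega}{2\mu}=\frac1{\varepsilon_\star(\omega,\mu)}.\tag{7}$$

**Gradient errors.** The method forms $O(d^6)$ estimates. By Chebyshev's inequality, a polynomial batch size makes all their errors at most $d^{-2}$ with probability at least $1-d^{-3}$. In the analysis, replace any worse estimate by the exact gradient. Every output has norm at most $d$, and hence squared gradient $O(d^2)$. The replacement therefore changes the expected error by $O(1/d)$.

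Each inner step now decreases $\mathcal L_{a_m}$ by $\Omega(d^{-2})$. The starting value is $O(d^2)$, so the step limit is not reached for large $d$. Moreover,
$$\mathcal L_{a_m}(x_m)\le\Phi_m:=\mathcal L_{a_m}(x_m^-),\qquad \|P_{E_m}\nabla\mathcal L_{a_m}(x_m)\|\le2/d.\tag{8}$$

**One exchange.** Suppose that $m<M$, that $E_m$ is good, and that the run has not aborted. Let $\mathbb E_m$ average over $(u_m,v_m)$ given the past. Abbreviate
$$a=a_m,\quad z=\|x_m\|,\quad q=\|P_{E_m^\perp}\hat g(x_m)\|,\quad G_m=\|\nabla\mathcal L(x_m)\|^2,\quad h=x_{m+1}^--x_m .$$
By (8), we have $q^2+z^2=O(1+G_m)$ and $q^2+a^2z^2=G_m+o(1)(1+G_m)$. Below, $\mathrm{err}$ denotes any term of size $o(1/d)(1+G_m)$.

Averaging directly and using (8) gives
$$\mathbb E_m\langle\nabla\mathcal L_a(x_m),h\rangle=-2\lambda_mq^2+\mathrm{err},\qquad \mathbb E_m\|h\|^2=\frac{z^2}S+\frac{q^2}{(\mu+a)^2(d-S)}.$$
Lemma 2 applies with $y=-x_m-P_{E_m^\perp}\hat g(x_m)/(\mu+a)$, whose norm is $O(d)$. Therefore
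$$\begin{aligned}\mathbb E_m\mathcal L_a(x_m+h)&\le\Phi_m-2\lambda_mq^2+\frac{\mu+a}2\,\mathbb E_m\|h\|^2+\mathrm{err}\\&=\Phi_m-\lambda_mq^2+\lambda_mc(\mu+a)^2z^2+\mathrm{err}.\end{aligned}$$
Lowering $a_m$ to $a_{m+1}$ subtracts $\lambda_mH(a)\|x_m+h\|^2$, and $\mathbb E_m\|x_m+h\|^2\ge(1-1/S)z^2$. Since $H(a)=a^2+c(\mu+a)^2$,
$$\mathbb E_m\Phi_{m+1}\le\Phi_m-\lambda_m(q^2+a^2z^2)+\mathrm{err}\le\Phi_m-(1-o(1))\lambda_mG_m+o(1/d).\tag{9}$$

**Summation.** Let $\nu$ be the first $m\le M$ at which the run aborts or $E_m$ is not good. Set $\nu=\infty$ if there is none. Sum (9) over $m<\min(\nu,M)$ and use $\Phi_0\le1$:
$$(1-o(1))\sum_{m<M}\lambda_m\mathbb E[G_m\mathbf 1_{m<\nu}]+\mathbb E\,\Phi_{\min(\nu,M)}\le1+o(1).\tag{10}$$

An abort at $\nu$ forces $\Phi_\nu\ge\tau d^2/4$. By (10), this has probability $O(d^{-2})$, and the output $0$ then has error at most $2$. A subspace that is not good occurs with probability $O(de^{-d})$, and the error is then $O(d^2)$. Both contributions are $o(1)$.

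On $\{\nu=\infty\}$, we have $\Phi_M\ge\mathcal L(x_M)\ge\lambda_MG_M$. Hence (10) bounds the expected error by $1/W_\tau+o(1)$.

Divide the transmission among the clients as in Appx. B.5, with $L=d$ and $p=d^{-3}$. This adds $O(1/d)$ to the error. Since $N<d$, the number of calls remains polynomial. Equation (7) completes the proof. $\blacksquare$

### B.7 Proof of Thm. 5

**Item 1.** Fix $\omega'\in(\omega,\pi/2)$. By averaging, some fixed $u$ satisfies $\max_{v\in\mathcal C}\langle v,u\rangle\le\sin\omega'$ with probability $1-o(1)$. Apply Prop. 1 with this $u$, the angle $\omega'$ and $\mu=\beta$. Then let $\omega'\downarrow\omega$.

**Item 2.** We may assume $\delta\le1$. Run the local part of Sec. 3.1 with Gaussian bases, $S=\lceil d\sin^2\omega\rceil$ and $\varepsilon=\varepsilon_\star(\omega)$. Let $y=y_{\hat m}$, and put $u=y/\|y\|$ when $y\ne0$.

Let $Q$ be an independent shared Haar rotation. Select an element of $\mathcal C$ closest to $Q^\top u$, and let $v$ be its image under $Q$. By invariance under rotations that fix $u$, we have, in law given $y$,
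$$v=\alpha u+\sqrt{1-\alpha^2}\,\xi,\qquad \frac{Pu}{\sqrt s}=\frac{\alpha'}{\sqrt s}\Big(\alpha'u+\sqrt{1-\alpha'^2}\,\xi\Big).$$
Here $\alpha'=\|Pu\|$, and $\xi$ is an independent uniform unit vector in $u^\perp$. The laws of $\alpha$ and $\alpha'$ do not depend on $y$. Both variables are bounded and tend to $\sin\omega$ in probability.

Couple the two vectors through the same $\xi$. By (5),
$$\mathbb E\big\|\,\|y\|v-Py/\sqrt s\,\big\|^2=o(1).$$
Smoothness and Thm. 2 then give the claimed error for the model $\|y\|v$.

To send $\|y\|$, round it to a multiple of $1/d$, and send $0$ if it exceeds $d$. This takes $O(\log d)$ bits. By (5), it adds $o(1)$ to the error.

**Item 3.** The first coordinate $u_1$ of a uniform unit vector has density proportional to $(1-t^2)^{(d-3)/2}$. Thus, for fixed $t\in(0,1)$,
$$\Pr(u_1\ge t)=(1-t^2)^{d/2}e^{o(d)}.\tag{11}$$
Given the shared randomness, a protocol has at most $2^b$ possible outputs. By (11) and a union bound, their directions from $w_0$ have accuracy at most $\sin\omega+o(1)$ in probability. Item 1 gives the lower bound.

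Conversely, by (11) and independence, a code of $2^{b-O(\log d)}$ independent uniform directions has accuracy tending to $\sin\omega$ in probability. Item 2, with $\delta\to0$, gives the upper bound. $\blacksquare$
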